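# AN IMPLICIT FUNCTION THEOREM FOR FULL-RANK SYSTEMS OF DIFFERENCES OF CONVEX OR MAX-TYPE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## PREFACE

A smooth system whose Jacobian has full row rank becomes linear after a local change of variables. This paper proves the same for finite-dimensional systems whose left-hand sides are differences of convex functions or, more generally, differences of maxima of compact families of $C^1$ functions.

The assumption is that every matrix in Clarke's generalized Jacobian has full row rank. No common nonsingular block is required. The change of variables is bi-Lipschitz and quasidifferentiable. If the system consists of differences of convex functions, so does the change of variables.

## 1. INTRODUCTION

We study nonsmooth systems of equations which may have more unknowns than equations.

The following notions will be used. A function on an open subset of the Euclidean space $E_N$ is *quasidifferentiable* at a point if its directional derivative there exists and is a difference of two finite sublinear functions [2]. It is *d.c.* if it is locally a difference of two convex functions. A mapping $f=(f_1,\dots,f_n)$ is *of type* (1) if, near each point,

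$$f_i(z)=\max_{t\in T_i}\varphi_i(z,t)+\min_{t\in T_i'}\psi_i(z,t)\qquad\forall i\in 1:n.\tag{1}$$

Here $T_i,T_i'$ are compact metric spaces, and $\varphi_i,\psi_i$ and their gradients in $z$ are jointly continuous. Every d.c. mapping is of type (1), since a convex function is locally the maximum of a compact family of supporting affine functions.

The functions (1) are locally Lipschitz and quasidifferentiable. We take as $\underline\partial f_i(z)$ and $\overline\partial f_i(z)$ the convex hulls of the gradients of the active functions $\varphi_i(\cdot,t)$ and $\psi_i(\cdot,t)$, respectively.

Clarke's generalized Jacobian $\partial f(z)$ is the convex hull of all limits of Jacobians $Df(z')$ as $z'\to z$. We say that $f$ satisfies the *rank condition* at $z$ if every $A\in\partial f(z)$ has rank $n$. The set of such points is open. For a mapping of type (1), the rows $A_i$ of any $A\in\partial f(z)$ satisfy (see [4, Chapter 2])

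$$A_i\in\underline\partial f_i(z)+\overline\partial f_i(z).\tag{2}$$

It is therefore sufficient to check the rank of the matrices (2).

Demidova and Demyanov [1] used matrices of this kind to solve $n$ quasidifferentiable equations in $n$ unknowns along one direction in the parameter space. For square Lipschitz systems there are the theorems of Clarke [3,4] and Kummer [5]. Veselý and Zajíček [6] proved the d.c. inverse function theorem.

With more unknowns than equations, the rank condition is known to give openness [7] and a continuous selection of solutions [8]. A quasidifferential version gives metric regularity [9]. The square theorems give a Lipschitz parametrization of the solutions if all the matrices are nonsingular on one fixed $n$-dimensional subspace. For piecewise smooth systems this stronger assumption is studied in [10]. A convex set of matrices of full rank need not admit such a subspace, however [11]. We know of no earlier result that gives even one Lipschitz implicit function for general convex equations under the rank condition alone.

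We prove the following.

* A system of type (1) satisfying the rank condition becomes linear after a local bi-Lipschitz quasidifferentiable change of variables. This change is d.c. if the system is d.c. (Theorem 2).
* If the solution set is compact and the rank condition holds on it, one such change makes the system smooth near the whole solution set (Theorem 3).
* For differences of globally Lipschitz convex functions whose Jacobians lie in one convex set of uniformly full rank, the linearization is global. Its constants depend only on the dimension, the Lipschitz bound and the rank margin (Theorem 4).

The proofs use the representation (1) in an essential way. We make no claim for arbitrary Lipschitz or arbitrary quasidifferentiable systems.

Two cases will be treated together. In *case Q*, $\mathcal K$ denotes the class of locally Lipschitz mappings whose components are quasidifferentiable at every point. In *case DC*, it denotes the class of mappings with d.c. components. In both cases $\mathcal K$ contains the $C^\infty$ mappings and the convex functions, and has the following properties.

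(K1) A composition of mappings in $\mathcal K$ belongs to $\mathcal K$. In particular, $\mathcal K$ is closed under sums, products, and finite maxima and minima.

(K2) If a bi-Lipschitz homeomorphism of $E_N$ belongs to $\mathcal K$, so does its inverse.

In case DC these are the theorems of Hartman [12] and of Veselý and Zajíček [6, Theorem 5.2]; see also [13, Proposition 4.12]. Case Q follows by passing to directional derivatives. Indeed, for Lipschitz mappings the derivative of a composition is the composition of the derivatives. The derivative of a bi-Lipschitz homeomorphism is bi-Lipschitz, hence onto by invariance of domain, and its inverse is the derivative of the inverse mapping. Finally, a positively homogeneous d.c. function equals its own directional derivative at $0$, and so is a difference of sublinear functions.

## 2. A PERTURBATION THEOREM

Fix $N\ge n\ge1$. We write $|\cdot|$ for the Euclidean norm. Values of mappings into $E_n$ are measured in the maximum norm $\|\cdot\|$, and so are their Lipschitz constants. For $a\in E_n$ and $r\ge0$, let $[a]_r$ be the vector with components $\max\{-r,\min\{a_i,r\}\}$. If $a$ and $r$ are functions, then $\operatorname{Lip}[a]_r\le\max\{\operatorname{Lip}a,\operatorname{Lip}r\}$.

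An *$L$-change* is a homeomorphism $\Psi\in\mathcal K$ of $E_N$ such that $\Psi$ and $\Psi^{-1}$ are $L$-Lipschitz. A *change of variables* is an $L$-change for some $L$. A *gauge* is a nonnegative 1-Lipschitz function $d\in\mathcal K$ on $E_N$.

Let $L\ge1$. We call $f:E_N\to E_n$ *$L$-stable with gauge $d$* if for every $e:E_N\to E_n$ in $\mathcal K$ with

$$\operatorname{Lip}e\le 1/L,\qquad \|e(z)\|\le d(z)/L\quad\forall z,\tag{3}$$

there is an $L$-change $\Psi$ such that

$$f\circ\Psi=f+e,\qquad |\Psi(z)-z|\le L\|e(z)\|\quad\forall z.\tag{4}$$

Part (d) of the next lemma plays the role of the union lemma in the theory of topological submersions [14].

**Lemma 1.** *Let $f$ be $L$-stable with gauge $d$, and let $H\ge1$.*

*(a) Any mapping equal to $f$ on $\{d>0\}$ is $L$-stable with gauge $d$.*

*(b) $f$ is $HL$-stable with any gauge $d'\le Hd$.*

*(c) If $\Theta$ is an $H$-change, then $f\circ\Theta^{-1}$ is $H^2L$-stable with gauge $(d\circ\Theta^{-1})/H$.*

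*(d) If $f$ is also $L$-stable with gauge $d'$, then it is $2L^2$-stable with gauge $\max\{d,d'\}$.*

**Proof.** In (4), $\Psi$ fixes every point of $\{d=0\}$ and hence maps $\{d>0\}$ onto itself. This gives (a). Part (b) is immediate. For (c), apply the definition to $e\circ\Theta$ and replace the resulting $\Psi$ by $\Theta\circ\Psi\circ\Theta^{-1}$.

For (d), put $\varepsilon=1/(2L^2)$ and let $\operatorname{Lip}e\le\varepsilon$, $\|e\|\le\varepsilon\max\{d,d'\}$. Set
$$e_1=[e]_{\varepsilon d},\qquad e_2=e-e_1.$$
Then $\|e_1\|,\|e_2\|\le\|e\|$. Since $e_1$ satisfies (3), there is an $L$-change $\Psi_1$ satisfying (4) for $e_1$.

If $e_2(z)\ne0$, then $\|e(z)\|>\varepsilon d(z)$, and therefore $\|e(z)\|\le\varepsilon d'(z)$. At such a point $|\Psi_1(z)-z|\le d'(z)/2$, so $d'(\Psi_1(z))\ge d'(z)/2$. Consequently
$$\|e_2\circ\Psi_1^{-1}\|\le2\varepsilon d'\le d'/L,\qquad \operatorname{Lip}(e_2\circ\Psi_1^{-1})\le2\varepsilon L=1/L.$$
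Let $\Psi_2$ be an $L$-change satisfying (4) for $e_2\circ\Psi_1^{-1}$. Then
$$f\circ\Psi_2\circ\Psi_1=f\circ\Psi_1+e_2=f+e,$$
and $\Psi_2\circ\Psi_1$ moves $z$ by at most $2L\|e(z)\|$. Q.E.D.

For a nonempty bounded set $P\subset E_N$ put
$$\omega(P)=\int_{|\theta|=1}\ \sup_{v\in P}\,(v,\theta)\,d\theta,$$
where $d\theta$ is the uniform probability measure on the unit sphere. This is half the mean width of $P$. It is linear with respect to nonnegative Minkowski combinations. If $P$ lies in a ball of radius $r$, then $\omega(P)\le r$. Comparison with two-point subsets gives $\omega(P)\ge c_N\operatorname{diam}P$, with $c_N>0$ depending only on $N$.

Our argument will be an induction on $\omega$. It needs a quantitative form of the farthest-point argument behind Straszewicz's theorem on exposed points.

**Lemma 2.** *For every $\eta\in(0,1]$ there is $\delta=\delta(N,\eta)>0$ with the following property. Let $P$ be a nonempty subset of the closed unit ball, and let $p\in\operatorname{cl\,co}P$. Then there are nonempty sets $Y_0,\dots,Y_N\subset P$ and weights $\lambda_l\ge0$ with sum 1 such that*

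*(a) every point of $\sum_l\lambda_lY_l$ is within $2\eta$ of $p$;*

*(b) for each $l$, either $Y_l=P$ or $\omega(P\setminus Y_l)\le\omega(P)-\delta$.*

**Proof.** Put $R=2/\eta$. For each unit vector $\theta$, let $v_\theta$ be a point of $\operatorname{cl}P$ farthest from $-R\theta$. Let $\nu_\theta$ be the unit vector along $v_\theta+R\theta$. Expanding $|v+R\theta|^2\le|v_\theta+R\theta|^2$ in two ways gives, for all $v\in P$,

$$(v,\theta)\le(v_\theta,\theta)+\frac1{2R},\qquad |v_\theta-v|^2\le2(R+1)(v_\theta-v,\nu_\theta).\tag{5}$$

By the first inequality, $p$ is within $\eta/4$ of the closed convex hull of the points $v_\theta$. By Carathéodory's theorem, it is within $\eta$ of a convex combination $\sum_{l=0}^N\lambda_lv_{\theta_l}$. The sets $Y_l=\{v\in P:|v-v_{\theta_l}|\le\eta\}$ are nonempty and satisfy (a).

Put $\delta_1=\eta^2/(2R+2)$. By the second inequality in (5),
$$(v_{\theta_l}-v,\theta)\ge\delta_1/2\qquad\text{if }v\in P\setminus Y_l,\quad |\theta-\nu_{\theta_l}|\le\delta_1/4.$$
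Thus removing $Y_l$ lowers the support function by at least $\delta_1/2$ on a spherical cap of fixed measure. This proves (b). Q.E.D.

Let $0\le\tau\le1$. A *$\tau$-family* is a nonempty set $F$ of $C^1$ functions on $E_N$ such that $\sup_{\ell\in F}\ell(0)<\infty$ and
$$|\nabla\ell(0)|\le1,\qquad|\nabla\ell(z)-\nabla\ell(0)|\le\tau\qquad\forall \ell\in F,\ \forall z.$$
In case Q we also require $F$ to be relatively compact for locally uniform convergence of functions and gradients. In case DC we require instead that its members be affine. Nonempty subsets and convex Minkowski combinations of $\tau$-families are $\tau$-families.

Write $P(F)=\{\nabla\ell(0):\ell\in F\}$. The envelope $w=\sup F$ is finite and 2-Lipschitz. It belongs to $\mathcal K$: in case Q it is the maximum over the compact closure of $F$, and in case DC it is convex. Moreover,
$$w(z')-w(z)\le\sup_{v\in P(F)}(v,z'-z)+\tau|z'-z|,$$
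because every $\ell\in F$ satisfies this inequality. Hence, wherever the gradient exists,

$$\operatorname{dist}\bigl(\nabla w(z),\operatorname{cl\,co}P(F)\bigr)\le\tau.\tag{6}$$

A *$\tau$-system* is a tuple $\mathbf F=(F_1,\dots,F_{2n})$ of $\tau$-families. With $w_j=\sup F_j$, its *mapping* $f$ and its *size* are defined by
$$f_i=w_i-w_{n+i}\quad(i\in1:n),\qquad \omega(\mathbf F)=\sum_{j=1}^{2n}\omega(P(F_j)).$$
Note that $\operatorname{Lip}f\le4$ and $0\le\omega(\mathbf F)\le2n$.

For an $n\times N$ matrix $A$ define the *rank margin*
$$\sigma(A)=\min\Bigl\{\Bigl|\sum_i\lambda_iA_i\Bigr|:\ \sum_i|\lambda_i|=1\Bigr\}.$$
It is positive exactly when $A$ has rank $n$. In that case $B=A^T(AA^T)^{-1}$ is a right inverse of $A$, and $|Bx|\le\sqrt n\,\|x\|/\sigma(A)$. Moving each row by at most $\varepsilon$ changes $\sigma(A)$ by at most $\varepsilon$.

A Lipschitz mapping $f$ is *$\sigma$-regular* on an open set $U$ if there is a convex set $M$ of matrices, all of margin at least $\sigma$, such that $Df(z)\in M$ for almost all $z\in U$.

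**Theorem 1.** *For every $\sigma>0$ there are $\tau>0$ and $L\ge1$, depending only on $N,n,\sigma$, with the following property. If $d$ is a gauge and the mapping $f$ of a $\tau$-system is $\sigma$-regular on $\{d>0\}$, then $f$ is $L$-stable with gauge $d$.*

**Proof.** Put $\sigma_0=\sigma/(1+2n)$. Call a pair $(\mathbf F,d)$ *admissible* if the mapping of $\mathbf F$ is $\sigma_0(1+\omega(\mathbf F))$-regular on $\{d>0\}$. Consider the following assertion.

> $S(\beta)$: there are $\tau>0$ and $L$ such that, for every admissible pair $(\mathbf F,d)$ in which $\mathbf F$ is a $\tau$-system of size at most $\beta$, the mapping of $\mathbf F$ is $L$-stable with gauge $d$.

It suffices to prove $S(2n)$. Clearly $S(\beta)$ implies $S(\beta')$ for $\beta'<\beta$.

Stability with the zero gauge is trivial, so we always assume that $U=\{d>0\}$ is nonempty. Given an admissible pair, let $M$ be the corresponding convex set of matrices. Fix a point $z^*\in U$ at which all the $w_j$ are differentiable and $A=Df(z^*)\in M$.

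*Step 1. $S(\beta)$ holds for some $\beta>0$.* Let $B$ be the right inverse of $A$ given above. By (6), the mapping $z\mapsto f(z)-Az$ has Lipschitz constant at most $2(\beta/c_N+2\tau)$ on all of $E_N$. Put
$$\Phi(z)=z+B\bigl(f(z)-Az\bigr).$$
If $\beta$ and $\tau$ are small in terms of $N,n,\sigma_0$, then $\Phi$ differs from the identity by a $\frac14$-Lipschitz mapping. Also $A\Phi=f$.

Let $L=\max\{3,4\sqrt n/\sigma_0\}$ and let $e$ satisfy (3). Then $Be$ is $\frac14$-Lipschitz. By the contraction principle, $\Phi$ and $\Phi+Be$ are bi-Lipschitz homeomorphisms of $E_N$. By (K1) and (K2),
$$\Psi=\Phi^{-1}\circ(\Phi+Be)$$
is a 3-change. We have $f\circ\Psi=A(\Phi+Be)=f+e$ and $|\Psi(z)-z|\le\frac43|Be(z)|$. Thus (4) holds.

*Step 2. Choice of constants.* Suppose that $S(2n)$ fails. Then $\beta_*=\sup\{\beta:S(\beta)\text{ holds}\}$ is positive and finite. Choose, in this order:

* $\eta\in(0,1]$ with $4n\eta\le\beta_*/4$ and $8\eta\le\sigma_0\beta_*/4$;
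* $\delta\in(0,\beta_*]$ as in Lemma 2;
* constants $\tau_0,L_0$ for $S(\beta_*-\delta/2)$;
* $L_1\ge L_0$ such that $L_0$-stability with each of $2n(N+1)$ gauges implies $L_1$-stability with their maximum, which is possible by Lemma 1(b),(d);
* $s=1/(8L_1)$ and $\gamma=\min\{\delta/2,\ s\beta_*/8\}$;
* constants $\tau_2,L_2$ for $S(\beta_*-s\beta_*/8)$.

We shall prove $S(\beta_*+\gamma)$ with $\tau=\min\{\eta,\tau_0,\tau_2\}$, which contradicts the definition of $\beta_*$. Sizes up to $\beta_*/2$ are covered by $S(\beta_*-\delta/2)$. So let $(\mathbf F,d)$ be admissible, where $\mathbf F$ is a $\tau$-system and
$$\beta_*/2<\omega(\mathbf F)\le\beta_*+\gamma.$$

*Step 3. The region where part of a family is inactive.* By (6), we can choose $p_j\in\operatorname{cl\,co}P(F_j)$ within $\tau$ of $\nabla w_j(z^*)$. Apply Lemma 2 to $P(F_j)$ and $p_j$, obtaining sets $Y_{jl}$ and weights $\lambda_{jl}$. Put
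$$F_{jl}=\{\ell\in F_j:\nabla\ell(0)\in Y_{jl}\},\qquad \rho_{jl}=\tfrac14\bigl(w_j-\sup F_{jl}\bigr),\qquad\rho=\max_{j,l}\rho_{jl}.$$
The functions $\rho_{jl}$ and $\rho$ are gauges.

We claim that $f$ is $L_0$-stable with gauge $\min\{d,\rho_{jl}\}$. If $F_{jl}=F_j$, this gauge is zero. Otherwise, replace $F_j$ by $F_j\setminus F_{jl}$. The new system has size at most $\omega(\mathbf F)-\delta\le\beta_*-\delta/2$. Its mapping equals $f$ on the open set $\{\rho_{jl}>0\}$, so it forms an admissible pair with $\min\{d,\rho_{jl}\}$. The claim follows from $S(\beta_*-\delta/2)$ and Lemma 1(a).

By the choice of $L_1$,

$$f\text{ is }L_1\text{-stable with gauge }d_1=\min\{d,\rho\}.\tag{7}$$

*Step 4. Reducing the size in the remaining region.* Let $\tilde{\mathbf F}$ be the $\tau$-system with families $\tilde F_j=\sum_l\lambda_{jl}F_{jl}$, and let $\tilde f$ be its mapping. Since $0\le w_j-\sup\tilde F_j\le4\rho$, we have

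$$\|\tilde f-f\|\le4\rho.\tag{8}$$

By Lemma 2(a), $P(\tilde F_j)$ lies within $2\eta$ of $p_j$. Hence $\omega(\tilde{\mathbf F})\le4n\eta\le\beta_*/4$. By (6), almost everywhere each row of $D\tilde f$ is within $2(2\eta+2\tau)\le8\eta$ of the corresponding row of $A$.

Consider the $\tau$-system $\mathbf G=(1-s)\mathbf F+s\tilde{\mathbf F}$, with mapping $g=(1-s)f+s\tilde f$. By the linearity of $\omega$,

$$\omega(\mathbf G)\le\omega(\mathbf F)-s\beta_*/4\le\beta_*-s\beta_*/8.\tag{9}$$

Almost everywhere in $U$, the rows of $Dg$ are within $8\eta s$ of those of $(1-s)Df+sA\in M$. The matrices whose rows are within $8\eta s$ of those of some member of $M$ form a convex set. By (9) and the choice of $\eta$, their margins are at least
$$\sigma_0(1+\omega(\mathbf F))-8\eta s\ \ge\ \sigma_0(1+\omega(\mathbf G)).$$
Therefore $\mathbf G$ forms an admissible pair with the gauge $d'=\frac12\max\{d-\rho,0\}$. By (9), $g$ is $L_2$-stable with gauge $d'$.

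Now put $e=s[\tilde f-f]_{4d}$. Then $\operatorname{Lip}e\le8s=1/L_1$, and (8) gives $\|e\|\le4sd_1=d_1/(2L_1)$. By (7), there is an $L_1$-change $\Theta$ with

$$f\circ\Theta=f+e,\qquad|\Theta(z)-z|\le d_1(z)/2.\tag{10}$$

On $\{d'>0\}$ we have $\rho<d$. There the truncation has no effect, by (8), and so $f\circ\Theta=g$. Lemma 1(a),(c) now shows that

$$f\text{ is }L_1^2L_2\text{-stable with gauge }d_2=(d'\circ\Theta^{-1})/L_1.\tag{11}$$

*Step 5. Joining the two regions.* Observe that $d=d_1+2d'$. Write an arbitrary point as $z'=\Theta(z)$. By (10), $d_1(z')\ge d_1(z)/2$ and
$$d(z')\le d(z)+\tfrac12d_1(z)=\tfrac32d_1(z)+2d'(z)\le3d_1(z')+2L_1d_2(z').$$
Thus $d\le(3+2L_1)\max\{d_1,d_2\}$. By (7), (11) and Lemma 1(b),(d), the mapping $f$ is $L$-stable with gauge $d$, where
$$L=2(3+2L_1)(L_1^2L_2)^2.$$
This constant does not depend on $(\mathbf F,d)$. Hence $S(\beta_*+\gamma)$ holds, which is the required contradiction. Q.E.D.

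## 3. AN IMPLICIT FUNCTION THEOREM

We first pass from $\tau$-systems to mappings of type (1). By Lemma 1(a), stability makes sense for a mapping defined only on a set containing $\{d>0\}$.

**Lemma 3.** *Let $f$ be of type (1) near $z_0$ and, in case DC, let it be d.c. Suppose that the rank condition holds at $z_0$. Then for all small $r>0$ the mapping $f$ is $L$-stable, for some $L$, with gauge $d(z)=\max\{r-|z-z_0|,0\}$.*

**Proof.** Take $z_0=0$. In case DC, use a representation (1) by affine functions. Multiplying $f$ by a positive constant affects only the value of $L$, so we may assume that all the gradients $\nabla\varphi_i(0,t)$ and $\nabla\psi_i(0,t)$ have norm at most 1.

The set $\partial f(0)$ is convex and compact, and $Df(z)$ approaches it as $z\to0$. Hence $f$ is $\sigma$-regular near $0$ for some $\sigma>0$. Let $\tau$ be given by Theorem 1.

Fix a smooth function $\chi$ equal to 1 for $|z|\le1$ and to 0 for $|z|\ge2$. Write
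$$\varphi_i(z,t)=\varphi_i(0,t)+(\nabla\varphi_i(0,t),z)+R_i(z,t),$$
and replace the remainder by $\chi(z/r)R_i(z,t)$. The gradient of this product tends to zero uniformly in $z$ and $t$ as $r\to0$. So for small $r$ the modified functions form a $\tau$-family $F_i$. (In case DC the remainders vanish.) Define $F_{n+i}$ from $-\psi_i$ in the same way.

The mapping of this $\tau$-system equals $f$ for $|z|<r$. It remains to apply Theorem 1 and Lemma 1(a). Q.E.D.

Now write $z=[x,y]$, with parameter $x\in E_m$ and unknown $y\in E_{n+k}$, where $m,k\ge0$. Let $z_0=[x_0,y_0]$ satisfy $f(z_0)=0$. For small $c\in E_n$ we wish to describe all solutions near $z_0$ of

$$f_i(x,y)=c_i\qquad\forall i\in1:n.\tag{12}$$

The *$y$-block* of a matrix consists of its last $n+k$ columns.

**Theorem 2.** *Let $f$ be of type (1) near $z_0$, and suppose that the $y$-block of every matrix in $\partial f(z_0)$ has rank $n$. Then there are neighborhoods $V$ of $[x_0,0,0]$ in $E_m\times E_n\times E_k$ and $W$ of $z_0$, and a bi-Lipschitz homeomorphism*
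$$V\to W,\qquad[x,c,\xi]\mapsto[x,Y(x,c,\xi)],$$
*such that $Y(x_0,0,0)=y_0$ and*
$$f(x,Y(x,c,\xi))=c\qquad\forall[x,c,\xi]\in V.$$
*This homeomorphism and its inverse are quasidifferentiable at every point. If $f$ is d.c., they can be chosen d.c.*

In particular, $\xi$ parametrizes the solutions of (12) in $W$ without repetition, and $y(x)=Y(x,0,0)$ is a Lipschitz quasidifferentiable implicit function on a full neighborhood of $x_0$.

**Proof.** We work in case DC if $f$ is d.c., and in case Q otherwise. The mapping $G(z)=[x,f(z)]$ into $E_{m+n}$ is of type (1) and satisfies the rank condition at $z_0$. Choose $A\in\partial G(z_0)$ and put
$$G^\mu(z)=(1-\mu)G(z)+\mu\bigl(G(z_0)+A(z-z_0)\bigr),\qquad\mu\in[0,1].$$
Since $\partial G^\mu(z_0)=(1-\mu)\partial G(z_0)+\mu A\subset\partial G(z_0)$, Lemma 3 applies to every $G^\mu$.

Call $\mu$ and $\mu'$ equivalent if $G^{\mu'}=G^\mu\circ\Psi$ near $z_0$ for some change of variables $\Psi$ fixing $z_0$. By (K1) and (K2), this is an equivalence relation.

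Fix $\mu$. Take the gauge $d$ of Lemma 3 for $G^\mu$, with support inside the domain of $G$. Let $e_0=[G^1-G^0]_d$, extended by zero. This mapping is Lipschitz, belongs to $\mathcal K$ and satisfies $\|e_0\|\le d$. It vanishes at $z_0$ and equals $G^1-G^0$ near $z_0$. For $\mu'$ close to $\mu$, the perturbation $(\mu'-\mu)e_0$ satisfies (3), and (4) shows that $\mu'$ is equivalent to $\mu$.

All equivalence classes are thus open in $[0,1]$, so $0$ is equivalent to $1$. This means that $G\circ\Psi=G^1$ near $z_0$ for a change of variables $\Psi$ fixing $z_0$. The affine mapping $G^1$ is onto, so there is an affine bijection $J$ with $J(x_0,0,0)=z_0$ and $G^1(J(x,c,\xi))=[x,c]$. The restriction of $\Psi\circ J$ to a small neighborhood $V$ has all the stated properties. Q.E.D.

We next return to the directional problem of [1], in which only the faces of the quasidifferentials that are active in a given direction are examined. Let $g\in E_m$, $g\ne0$, and let $q_0\in E_{n+k}$ solve the quasilinear system
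$$\frac{\partial f_i(z_0)}{\partial[g,q_0]}=0\qquad\forall i\in1:n.$$
Put $p_0=[g,q_0]$. Let $\underline R_i$ be the set of maximizers of $(\cdot,p_0)$ on $\underline\partial f_i(z_0)$, and $\overline R_i$ the set of its minimizers on $\overline\partial f_i(z_0)$.

**Corollary.** *Let $f$ be of type (1) near $z_0$. Suppose that the $y$-block of every matrix with rows in $\underline R_i+\overline R_i$ $(i\in1:n)$ has rank $n$. Then there are $\alpha_0>0$ and a Lipschitz quasidifferentiable function $y(x)$, defined near $x_0$, such that $y(x_0)=y_0$, $\partial y(x_0)/\partial g=q_0$ and*
$$f\bigl(x_0+\alpha g',\,y(x_0+\alpha g')\bigr)=0\qquad\text{for }0\le\alpha\le\alpha_0,\quad|g'-g|\le\alpha_0.$$

**Proof.** For $\varepsilon>0$ let
$$\hat T_i=\{t\in T_i:\operatorname{dist}(\nabla\varphi_i(z_0,t),\underline R_i)\le\varepsilon\}.$$
This compact set contains an index $t^*$ that is active at $z_0$ and satisfies $\nabla\varphi_i(z_0,t^*)\in\underline R_i$.

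We claim that $\hat T_i$ contains every maximizer of $\varphi_i(z_0+\alpha p,\cdot)$ when $\alpha>0$ is small and $p$ is close to $p_0$. Otherwise there are $\alpha_\nu\to+0$, $p_\nu\to p_0$ and corresponding maximizers $t_\nu\notin\hat T_i$ converging to some $t$. Then $t$ is active at $z_0$, and
$$\varphi_i(z_0+\alpha_\nu p_\nu,t_\nu)-\varphi_i(z_0,t_\nu)\ \ge\ \varphi_i(z_0+\alpha_\nu p_\nu,t^*)-\varphi_i(z_0,t^*).$$
Dividing by $\alpha_\nu$ and passing to the limit gives $\nabla\varphi_i(z_0,t)\in\underline R_i$. Hence $t_\nu\in\hat T_i$ for large $\nu$, a contradiction.

Define $\hat T_i'$ in the same way from $\psi_i$ and $\overline R_i$, and let $\hat f$ be given by (1) with these smaller index sets. Then $\hat f(z_0+\alpha p)=f(z_0+\alpha p)$ for small $\alpha\ge0$ and $p$ near $p_0$. By (2) and compactness, $\hat f$ satisfies the assumption of Theorem 2 if $\varepsilon$ is small. Let $Y$ be the resulting function.

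The inverse homeomorphism in Theorem 2 is directionally differentiable, and its second component is $\hat f$. It therefore takes $z_0+\alpha p_0$ to $[x_0+\alpha g,0,\alpha\xi_0]+o(\alpha)$ for some $\xi_0\in E_k$. Set
$$y(x)=Y\bigl(x,\,0,\,|g|^{-2}(x-x_0,g)\,\xi_0\bigr).$$
Since $Y$ is Lipschitz, $y(x_0+\alpha g)=y_0+\alpha q_0+o(\alpha)$. For small $\alpha$ and $g'$ near $g$, the point $[x_0+\alpha g',y(x_0+\alpha g')]$ thus has the form $z_0+\alpha p$ with $p$ near $p_0$. At this point $f=\hat f=0$. Q.E.D.

Because stability can be patched together, the same method handles a whole solution set at once.

**Theorem 3.** *Let $f$ be of type (1) on an open set $S\subset E_N$. Suppose that $Z=\{z\in S:f(z)=0\}$ is compact and that the rank condition holds at each of its points. Then there is a bi-Lipschitz homeomorphism $\Psi$ of $E_N$, equal to the identity outside a compact subset of $S$, such that $f\circ\Psi$ is of class $C^\infty$ and has a Jacobian of rank $n$ near $\Psi^{-1}(Z)$. Both $\Psi$ and $\Psi^{-1}$ are quasidifferentiable, and they can be chosen d.c. if $f$ is d.c.*

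Thus $Z$ is the image under $\Psi$ of a smooth compact submanifold of codimension $n$.

**Proof.** Choose a smooth function $\chi$ with values in $[0,1]$ that equals 1 on an open set $V\supset Z$. Choose it so that its support $K$ is a compact subset of $S$ on which the rank condition holds. Let $f_\varepsilon$ be a standard mollification of $f$ near $K$, and put
$$e=\chi\,(f_\varepsilon-f),\qquad f^\mu=f+\mu e=(1-\mu\chi)f+\mu\chi f_\varepsilon,\qquad\mu\in[0,1].$$
Since $1-\mu\chi\ge0$, each $f^\mu$ is of type (1). It is d.c. if $f$ is.

Cover $K$ by finitely many open balls $B_l$ such that, almost everywhere on the doubled ball, $Df$ lies in a convex compact set $M_l$ of matrices of rank $n$. For small $\varepsilon$ we have $Df_\varepsilon\in M_l$ on $B_l$. Almost everywhere on $B_l$,
$$Df^\mu=(1-\mu\chi)Df+\mu\chi Df_\varepsilon+\mu(f_\varepsilon-f)\nabla\chi^T,$$
and the last term tends to zero uniformly with $\varepsilon$. Also, $\|f\|$ is bounded away from zero on $K\setminus V$. We can therefore fix $\varepsilon$ so that every $f^\mu$ satisfies the rank condition on $K$ and $f^1$ has no zeros outside $V$.

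By Lemma 3 and Lemma 1(b),(d), each $f^\mu$ is stable with a gauge that is positive on $K$. Hence, for $\mu'$ near $\mu$, we have $f^{\mu'}=f^\mu\circ\Psi$ for a change of variables $\Psi$ fixing all points outside $K$. As in Theorem 2, connectedness of $[0,1]$ gives such a $\Psi$ with $f\circ\Psi=f^1$. Finally, $\Psi^{-1}(Z)$ is the zero set of $f^1$. It lies in $V$, where $f^1=f_\varepsilon$. Q.E.D.

## 4. AN INVERSE FUNCTION THEOREM

We now look for all solutions $y\in E_N$, $N=n+k$, of

$$x+h(y)=0,\qquad x\in E_n.\tag{13}$$

Let $M$ be a convex set of $n\times N$ matrices of margin at least $\sigma>0$. Denote by $\mathcal D(M)$ the class of mappings $h:E_N\to E_n$ such that $Dh\in M$ almost everywhere and $h_i=u_i-v_i$, where $u_i,v_i$ are convex and 1-Lipschitz on $E_N$. Any other Lipschitz bound reduces to this one by scaling.

Following [1], we call $h$ *quasilinear* if

$$h_i(y)=\max_{v\in P_i}(v,y)+\min_{w\in P_i'}(w,y)\tag{14}$$

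for convex compact sets $P_i,P_i'$. If all matrices with rows in $P_i+P_i'$ have rank $n$, then a positive multiple of $h$ belongs to a class $\mathcal D(M)$.

**Theorem 4.** *There is a constant $C$, depending only on $N,n,\sigma$, with the following properties.*

*(a) For any $h,h'\in\mathcal D(M)$ there is a $C$-bi-Lipschitz d.c. homeomorphism $\Psi$ of $E_N$ such that*
$$h\circ\Psi=h',\qquad|\Psi(y)-y|\le C\|h'(y)-h(y)\|\quad\forall y.$$

*(b) For any $h\in\mathcal D(M)$ there is a $C$-bi-Lipschitz d.c. homeomorphism $Y:E_n\times E_k\to E_N$ such that*
$$x+h(Y(x,\xi))=0\qquad\forall x\in E_n,\ \forall\xi\in E_k.$$
*If $h$ is quasilinear, $Y$ can be chosen quasilinear.*

**Proof.** We work in case DC. The affine minorants of a 1-Lipschitz convex function form a 0-family. By Theorem 1, there is $L=L(N,n,\sigma)$ such that every member of $\mathcal D(M)$ is $L$-stable with every gauge.

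Put $e=h'-h$ and $d=\|e\|/4$. Since $\operatorname{Lip}e\le4$, the function $d$ is a gauge. Let $K$ be the least integer with $K\ge4L$. Then $e/K$ satisfies (3). The class $\mathcal D(M)$ is convex, so there are $L$-changes $\Psi_0,\dots,\Psi_{K-1}$ with
$$\Bigl(h+\frac\nu Ke\Bigr)\circ\Psi_\nu=h+\frac{\nu+1}Ke,\qquad|\Psi_\nu(y)-y|\le\tfrac14\|e(y)\|.$$
In particular, $\|e(\Psi_\nu(y))\|\le2\|e(y)\|$. Hence $\Psi=\Psi_0\circ\dots\circ\Psi_{K-1}$ is an $L^K$-change that moves $y$ by at most $2^K\|e(y)\|$, and $h\circ\Psi=h'$. This proves (a).

For (b), choose a point at which all $u_i,v_i$ are differentiable and at which the Jacobian $A$ of $h$ belongs to $M$. The linear mapping $h'(y)=Ay$ belongs to $\mathcal D(M)$. Let $\Psi$ be given by (a), let $B=A^T(AA^T)^{-1}$, and let $Q$ be a linear isometry of $E_k$ onto $\ker A$. Set
$$Y(x,\xi)=\Psi(-Bx+Q\xi).$$
Then $h(Y(x,\xi))=-x$. The inner linear mapping has inverse $y\mapsto[-Ay,Q^Ty]$, and both have norms bounded in terms of $n$ and $\sigma$. It remains to enlarge $C$.

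If $h$ is quasilinear, then $h(0)=h'(0)=0$, so $Y(0,0)=0$. By homogeneity, $Y(\alpha x,\alpha\xi)/\alpha$ solves (13) for every $\alpha>0$. Letting $\alpha\to+0$, we may replace $Y$ by its directional derivative at the origin, which is a quasilinear $C$-bi-Lipschitz homeomorphism. Q.E.D.

**Remark 1.** In [1], quasilinear systems whose sets are polytopes are reduced to finitely many linear systems. Theorem 4(a) connects the general case to this one. Suppose that all matrices with rows in $P_i+P_i'$ have rank $n$. Replace the sets in (14) by inscribed polytopes at Hausdorff distance at most $\varepsilon$. Then one bi-Lipschitz homeomorphism carries the solutions of the polyhedral system onto those of the original system, for all $x$ simultaneously. It moves $y$ by $O(\varepsilon|y|)$, and its constants do not depend on $\varepsilon$ or on the number of vertices.

**Remark 2.** Let $K_1,\dots,K_n\subset E_m$, $n\le m$, be convex compact sets such that any points $a_i\in K_i$ are affinely independent. Apply Theorem 4(b) to
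$$h_i(\theta,t)=\max_{a\in K_i}(a,\theta)-t.$$
The rays in the zero set of $h$ are the oriented hyperplanes that support all the $K_i$ from the same side. They therefore form a bi-Lipschitz image of the sphere of dimension $m-n$. The corresponding topological statement is due to Cappell et al. [15] for strictly convex bodies, and to Castillo, Doolittle and Samper [16] for general ones.

**Remark 3.** The proof of Theorem 1 is indirect and gives no explicit value for $L$ or $C$.

The last example shows why the parameter $\xi$ in Theorem 2 cannot in general be a linear function of the variables.

**Example.** Let $x,y\in E_4$ and $n=3$. Consider the matrix
$$\Sigma=\begin{pmatrix}1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix},$$
whose sign pattern is familiar from the theory of sign-solvability [17]. Up to sign, its columns run through all triples of signs. So in any nontrivial linear combination of the rows of a matrix with this sign pattern, some coordinate is free of cancellation. Every such matrix therefore has rank 3.

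For $j\in1:4$, each row of $\Sigma$ has exactly one entry outside column $j$ with the same sign as its entry in column $j$. Multiply these three entries by 5. Call the resulting matrix $A^j$ and its rows $a_{ij}$. For instance,
$$A^4=\begin{pmatrix}1&1&-5&-1\\1&-5&1&-1\\5&-1&-1&1\end{pmatrix}.$$
Put
$$f_i(x,y)=\max_{j\in1:4}\bigl[x^{(j)}+(a_{ij},y)\bigr]+u_i(x,y)-v_i(x,y),\qquad i\in1:3,$$
where $u_i,v_i$ are arbitrary convex $\frac13$-Lipschitz functions vanishing at the origin. The $y$-blocks of all matrices in $\partial f(0)$ have the sign pattern of $\Sigma$. By Theorem 2, there is a d.c. function $\xi(x,y)$ such that

$$[x,y]\mapsto[x,f(x,y),\xi(x,y)]\tag{15}$$

is a bi-Lipschitz homeomorphism near the origin.

Now take $u_i=v_i=0$, and suppose that $\xi$ is linear, with gradient $b\in E_4$ with respect to $y$. For each $j$ there is a nonempty open cone on which the $j$-th term is strictly largest in all three maxima. On this cone (15) is linear, with determinant
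$$\Delta_j=\det\begin{pmatrix}A^j\\ b^T\end{pmatrix}=36\bigl(b^{(1)}+b^{(2)}+b^{(3)}+b^{(4)}-4b^{(j)}\bigr).$$
The four determinants add up to zero. So either one of them vanishes or two of them have opposite signs. An injective continuous mapping of a ball has constant orientation, and hence in both cases (15) fails to be injective in every neighborhood of the origin.

Thus no linear choice of a free variable turns this system into a locally invertible square one, although Theorem 2 parametrizes all its solutions near the origin.

## REFERENCES

1. V.A. Demidova and V.F. Demyanov. A directional implicit function theorem for quasidifferentiable functions. Working Paper WP-83-125, IIASA, Laxenburg, 1983.
2. V.F. Demyanov and A.M. Rubinov. On quasidifferentiable functionals. Soviet Math. Dokl., Vol. 21, 1980, pp. 14–17.
3. F.H. Clarke. On the inverse function theorem. Pacific J. Math., Vol. 64, 1976, pp. 97–102.
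4. F.H. Clarke. Optimization and Nonsmooth Analysis. Wiley, New York, 1983.
5. B. Kummer. An implicit-function theorem for $C^{0,1}$-equations and parametric $C^{1,1}$-optimization. J. Math. Anal. Appl., Vol. 158, 1991, pp. 35–46.
6. L. Veselý and L. Zajíček. Delta-convex mappings between Banach spaces and applications. Dissertationes Math., Vol. 289, 1989.
7. B.H. Pourciau. Analysis and optimization of Lipschitz continuous mappings. J. Optim. Theory Appl., Vol. 22, 1977, pp. 311–351.
8. A.V. Arutyunov, A.F. Izmailov and S.E. Zhukovskiy. Continuous selections of solutions for locally Lipschitzian equations. J. Optim. Theory Appl., Vol. 185, 2020.
9. M.V. Dolgopolik. Metric regularity of quasidifferentiable mappings and optimality conditions for nonsmooth mathematical programming problems. Set-Valued Var. Anal., Vol. 28, 2020.
10. D. Dorsch, H.Th. Jongen, J.-J. Rückmann and V. Shikhman. On the local representation of piecewise smooth equations as a Lipschitz manifold. J. Math. Anal. Appl., Vol. 411, 2014.
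11. A.F. Izmailov. On a problem of existence of a nondegeneracy subspace for a convex compact family of epimorphisms. In: Theoretical and Applied Problems of Nonlinear Analysis. Computing Center RAS, Moscow, 2010 (in Russian).
12. P. Hartman. On functions representable as a difference of convex functions. Pacific J. Math., Vol. 9, 1959, pp. 707–713.
13. B. Zhang. On manifolds with delta-convex regularity. arXiv:2612.41362.
14. L.C. Siebenmann. Deformation of homeomorphisms on stratified sets. Comment. Math. Helv., Vol. 47, 1972, pp. 123–163.
15. S.E. Cappell, J.E. Goodman, J. Pach, R. Pollack, M. Sharir and R. Wenger. Common tangents and common transversals. Adv. Math., Vol. 106, 1994, pp. 198–215.
16. F. Castillo, J. Doolittle and J.A. Samper. Common tangents to convex bodies. arXiv preprint, 2021.
17. V. Klee, R. Ladner and R. Manber. Signsolvability revisited. Linear Algebra Appl., Vol. 59, 1984, pp. 131–157.
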